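# Greedy Learning of Nonsmooth Low-Rank Models: A Logarithmic Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

The greedy low-rank learning (GLRL) algorithm of Yao and Kwok handles a nonsmooth convex objective by stepping along a truncated SVD of the subgradient. However, its convergence rates count iterations, and leave open how many singular pairs an iteration has to keep. In this paper, we determine the best accuracy that can be guaranteed when at most $K$ pairs are kept. For a $G$-Lipschitz objective on $m\times n$ matrices with a minimizer of rank at most $r$ and Frobenius norm $D$, where $r\le K<m\le n$, it is of order
$$GD\,\min\Big\{\frac{1}{\log(2K/r)},\ \sqrt{1-K/m}\Big\}.$$
The lower bound holds for all stepsizes and truncation rules at once, even with momentum, averaging or weight decay. The logarithmic upper bound is attained by tapering or randomizing the cutoff. In high dimension, accuracy $\epsilon$ therefore costs $r\,2^{\Theta(GD/\epsilon)}$ rank-one SVDs, although other projection-free methods need only polynomially many.

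## 1 Introduction

Matrix completion, link prediction and robust factorization all lead to problems of the form
$$\min_X f(X)\;:\;\operatorname{rank}(X)\le r, \tag{1}$$
with $f$ convex. Greedy algorithms approach (1) by adding leading singular pairs of the gradient to the estimate, which avoids a full SVD [Shalev-Shwartz et al., 2011; Wang et al., 2014]. For smooth objectives, one pair per iteration is enough, and the final rank can be bounded independently of the matrix size [Shalev-Shwartz et al., 2011; Axiotis and Sviridenko, 2021].

Yao and Kwok [2016] extended this approach to nonsmooth objectives. Their GLRL algorithm keeps as many singular pairs of the subgradient as are needed to meet a geometrically shrinking tolerance. They report that one or two pairs usually suffice in experiments. However, their analysis does not bound this number, which governs both the running time and the rank of the output.

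This raises the question of whether a better truncation rule could keep the number small. Suppose that $f$ is $G$-Lipschitz, and has a rank-$r$ minimizer $X_*$ of norm $D$. After $K$ pairs are kept, the rest of the subgradient has inner product at most $GD\sqrt{r/K}$ with $X_*$. A block version of an example of Grubb and Bagnell [2011] shows that an error of this order can be unavoidable. One may thus expect that $K\approx r(GD/\epsilon)^2$ gives accuracy $\epsilon$.

We show that $K$ must be exponential in $GD/\epsilon$. The hard objective is a maximum of only four affine functions. Its initial error is of order $GD/\log(2K/r)$, and no choice of stepsizes and ranks up to $K$ reduces this error at all. We then give an algorithm whose error is of the same order, and determine the optimal order for all $r\le K<m$. For strongly convex objectives, we obtain related bounds with a squared logarithm.

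**Notation**: Matrices are $m\times n$ with $m\le n$. The singular values of $M$ are $s_1(M)\ge s_2(M)\ge\cdots$, its Frobenius norm is $\|M\|_F$, and its spectral norm is $\|M\|_2$. Lipschitz continuity and strong convexity refer to the Frobenius norm. We write $[M]_k$ for the sum of the $k$ leading terms in an SVD of $M$. When this is not unique, our statements hold for every choice. Finally,
$$\rho=\min\Big\{\frac1{\log_2(2K/r)},\ \sqrt{1-K/m}\Big\}.$$

## 2 Review: GLRL with Nonsmooth Objectives

Algorithm 3 of [Yao and Kwok, 2016] starts from $X_0=0$. At iteration $t$, it obtains a subgradient $g_t$ of $f$ at $X_{t-1}$, and sets
$$X_t=X_{t-1}-\eta_t[g_t]_{k_t}. \tag{2}$$
Singular pairs are extracted one at a time, until the squared truncation error is at most $\nu<1$ times that of the previous iteration. The stated rates are $O(\log T/T)$ for strongly convex $f$ with $\eta_t\propto1/t$, and $O(1/\sqrt T)$ for convex $f$ with $\eta_t\propto1/\sqrt t$. Both allow $k_t$ to be as large as $m$.

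To study all ways of tuning (2) together, we use the following class.

**Definition 1.** A sequence $X_0=0,X_1,\dots$ is a *rank-$K$ run* if every $X_t$ is a nonnegative linear combination of matrices $-[g_s]_k$ with $s\le t$ and $k\le K$.

The coefficients may be chosen with full knowledge of $f$. The class contains (2) with any $\eta_t\ge0$ and $k_t\le K$. It also allows momentum on the truncated subgradients, averaging, weight decay, and projection onto a Frobenius ball centered at $0$. The number of iterations and the rank of $X_t$ are unrestricted.

In our lower bounds, $f$ is a maximum of finitely many smooth pieces, and the subgradient oracle may return the gradient of any active piece. Our upper bounds hold for every oracle.

## 3 Lower Bounds for Truncated Subgradients

### 3.1 Proposed Construction

Let $K\ge2r$, and set
$$J=\lfloor\log_2(2K/r)\rfloor,\qquad \delta=\frac1{3J},\qquad w_j=(r2^{j-1})^{-1/2}.$$
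On the diagonal, reserve a *target block* of $r$ positions, followed by $J$ *levels*. Level $j$ consists of three groups, each with $r2^{j-1}$ positions. This uses at most $6K$ positions. For $c=1,2,3$, define diagonal matrices with the following entries, and zeros elsewhere.

| | target block | level $j$, group $c$ | level $j$, other groups |
|---|---|---|---|
| $W_c$ | $0$ | $-2w_j$ | $w_j$ |
| $A$ | $-\sqrt\delta\,w_1$ | $\delta w_j$ | $\delta w_j$ |
| $X_*$ | $Dw_1$ | $0$ | $0$ |

With $M_c=A+W_c$, the objective is
$$f(X)=\frac{G}{\|M_1\|_F}\max\Big\{0,\ \max_{c=1,2,3}\langle M_c,X-X_*\rangle\Big\}. \tag{3}$$

The average of the $M_c$ is $A$, so reducing $f$ below $f(0)$ requires reducing $\langle A,X\rangle$. Consider a unit step along $-[M_c]_k$. The target block reduces $\langle A,X\rangle$ by at most $\delta$, and each fully kept level reduces it by $3\delta^2$. However, the negative entries of a level are kept before its positive entries. The levels overlap in magnitude, so every cutoff splits some level. That level increases $\langle A,X\rangle$ by about $2\delta$, which cancels all the gains.

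### 3.2 Non-Convergence

The following Theorem makes this precise. All proofs are in the Appendix.

**Theorem 1.** *Let $K\ge2r$ and $m\ge6K$. The function (3) is convex and $G$-Lipschitz, and $X_*$ is a minimizer with rank $r$ and $\|X_*\|_F=D$. Every rank-$K$ run satisfies, for all $t$,*
$$f(X_t)-f(X_*)\ \ge\ f(X_0)-f(X_*)\ \ge\ \frac{GD}{5\log_2(2K/r)}.$$

**Remark 1.** For (2) with prescribed stepsizes, a different choice of subgradient at the kinks does not help. Fix a deterministic SVD routine. The points reachable from the three gradients form a countable set. Subtract small generic positive constants from the three nonzero pieces of (3), so that no two of them agree on this set. Then $f$ is differentiable at every iterate, and the error bound changes by an arbitrarily small amount.

The next Theorem covers all dimensions. It shows that the logarithmic barrier persists until only an $O(1/\log^2(2K/r))$ fraction of the singular values is discarded.

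**Theorem 2.** *For all $1\le r\le K<m$, there is a convex $G$-Lipschitz $f$, with a minimizer $X_*$ of rank at most $r$ and $\|X_*\|_F=D$, such that every rank-$K$ run satisfies*
$$f(X_t)-f(X_*)\ge \rho\,GD/640\quad\text{for all }t.$$

Strong convexity does not restore the convergence of (2).

**Theorem 3.** *Let $K\ge12$, $m\ge2K$, and $\epsilon_K=G^2/\big(\mu(1800\log_2(2K))^2\big)$. There is a $\mu$-strongly convex $f$ with a rank-one minimizer $X_*$, whose subgradients have norm at most $G$ on $\mathcal B=\{X:\|X-X_*\|_F\le2\|X_*\|_F\}$, such that:*

1. *every rank-$K$ run that stays in $\mathcal B$ has $f(X_t)-f(X_*)\ge\epsilon_K$ for all $t$;*
2. *every run of (2) with $1\le k_t\le K$ and $\sum_t\eta_t=\infty$ has $f(X_t)-f(X_*)\ge\epsilon_K$ for infinitely many $t$.*

### 3.3 Discussion

It is known that compressing a subgradient can prevent convergence. In the example of Grubb and Bagnell [2011], a large oscillating coordinate hides a smaller useful one. Islamov et al. [2025] give another nonsmooth counterexample for top-1 compression. Hiding a rank-$r$ signal behind $K$ larger singular values gives an error of order at most $GD\sqrt{r/K}$. To our knowledge, no stronger bound was known when the rank may be chosen freely up to $K$.

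A single level of our construction follows the cyclic pattern of Beznosikov et al. [2023], who used three workers to make distributed top-1 gradient descent diverge. One level defeats only cutoffs near one scale. The new ingredient is the chain of overlapping, almost unbiased levels, which defeats all cutoffs together even when the signal is kept.

Garber and Kaplan [2022] study a different obstacle, namely that a projected subgradient step can increase the rank near a low-rank optimum. Error feedback [Grubb and Bagnell, 2011; Karimireddy et al., 2019] falls outside Definition 1, because it compresses an accumulated residual.

## 4 Matching Upper Bounds

### 4.1 Proposed Algorithm

The obvious way to spend the budget is to keep exactly $K$ pairs in every iteration. A single level already shows that this fails, however large $K$ is.

**Proposition 4.** *If $m>3K$, there is a convex $G$-Lipschitz $f$, with a rank-one minimizer of norm $D$, on which (2) with $k_t\equiv K$ has error at least $GD/6$ for all $t$ and all nonnegative stepsizes.*

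We therefore spread the cutoff over all scales between $G/\sqrt K$ and $G/\sqrt r$. Let $U=1+\frac12\ln(K/r)$, write $\ln_+=\max\{0,\ln\}$, and define
$$q(s)=\min\Big\{1,\frac{1+\ln_+(s\sqrt K)}{U}\Big\},\qquad p(s)=\begin{cases}q(s)^2& s\ge1/\sqrt K,\\ 0&\text{otherwise.}\end{cases}$$

**Algorithm 1** GLRL with a spread cutoff.

1. Set $X_0=0$.
2. For $t=1,\dots,T$:
   - Compute a subgradient $g_t$ at $X_{t-1}$, and its singular triplets $(s_i,u_i,v_i)$ with $s_i\ge G/\sqrt K$.
   - *Tapered version:* set $h_t=\sum_ip(s_i/G)\,s_iu_iv_i^\top$ and $\eta=D/(G\sqrt T)$.
   - *Randomized version:* draw $\xi_t$ uniformly from $(0,1]$, and set $h_t=\sum_{i:\,p(s_i/G)\ge\xi_t}s_iu_iv_i^\top$ and $\eta=D/(GU\sqrt T)$.
   - Set $X_t=X_{t-1}-\eta h_t$.
3. Return the iterate with the smallest objective.

If $\|g_t\|_F\le G$, at most $K$ triplets are used. As $p$ is nondecreasing, the tapered $h_t$ is a nonnegative combination of truncations of $g_t$. Both versions thus generate rank-$K$ runs. The randomized version has exactly the form (2).

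### 4.2 Convergence

In the following Theorem, $X_*$ need not be an unconstrained minimizer. In particular, it can be a solution of (1).

**Theorem 5.** *Let $f$ be convex, $K\ge r$, and $\|g_t\|_F\le G$ for all $t$. For every $X_*$ with rank at most $r$ and $\|X_*\|_F\le D$, the tapered version satisfies*
$$\min_{t\le T}f(X_t)-f(X_*)\le GD\Big(\frac2{\sqrt T}+\frac{13}{\log_2(2K/r)}\Big).$$
*The randomized version satisfies this in expectation, with $2/\sqrt T$ replaced by $2U/\sqrt T$.*

The proof measures $X_t-X_*$ with a potential that gives more weight to small singular values, which nearly undoes the taper. The key estimate is in the spirit of the nonlinear commutator bounds of Iwaniec and Sbordone [1994], though we prove it directly.

When $K$ is close to $m$, the usual analysis of inexact subgradients applies (cf. [Nedić and Bertsekas, 2010]).

**Proposition 6.** *Under the same assumptions, with $K<m$, the iteration (2) with $k_t\equiv K$ and $\eta_t\equiv D/(G\sqrt T)$ satisfies*
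$$\min_{t\le T}f(X_t)-f(X_*)\le GD\big(1/\sqrt T+\sqrt{1-K/m}\big).$$

Combining these with Theorem 2 settles the convex case.

**Corollary 7.** *Let $1\le r\le K<m$. Take the infimum of $f(X_t)-\min f$ over all rank-$K$ runs and all $t$. Let $\mathcal E$ be the supremum of this quantity over all oracles and all convex $G$-Lipschitz $f$ having a minimizer of rank at most $r$ and norm at most $D$. Then*
$$\rho\,GD/640\ \le\ \mathcal E\ \le\ 13\rho\,GD.$$

For strongly convex objectives, restarting gives the same dependence on $K$ as in Theorem 3.

**Theorem 8.** *Let $f$ be $\mu$-strongly convex, with an unconstrained minimizer of rank at most $r\le K$. Assume that all subgradients encountered have norm at most $G$. Restarts of the tapered version give a rank-$K$ run that reaches error $O\big(G^2/(\mu\log^2(2K/r))\big)$ in $O(\log^2(2K/r))$ iterations.*

### 4.3 Number of Rank-One SVDs

Let $\epsilon\le GD/20$, and let $m$ be sufficiently large. By Theorem 1, there is an instance on which error $\epsilon$ cannot be reached until a single iteration extracts at least $r\,2^{GD/(5\epsilon)-1}$ singular pairs. This applies to GLRL for every $\nu$ and every stepsize. Conversely, Theorem 5 reaches error $\epsilon$ with $T=\lceil16(GD/\epsilon)^2\rceil$ and $K=\lceil r\,2^{26GD/\epsilon}\rceil$. The optimal total number of rank-one SVDs for these methods is thus $r\,2^{\Theta(GD/\epsilon)}$.

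In comparison, the method of Thekumparampil et al. [2020] minimizes a convex $G$-Lipschitz function over a convex set of diameter $R$ with $O(G^2R^2/\epsilon^2)$ linear minimizations. On the nuclear norm ball of radius $\sqrt rD$, this is $O(rG^2D^2/\epsilon^2)$ rank-one SVDs, which are applied to auxiliary matrices. The exponential cost is therefore specific to stepping along truncations of the subgradient itself.

## 5 Conclusion

In this paper, we determined, up to absolute constants, the accuracy attainable with truncated subgradients on Lipschitz convex objectives. Unless almost the whole SVD is kept, it improves only logarithmically with the truncation rank. Hence, no tuning of GLRL can combine its $O(1/\sqrt T)$ rate with a dimension-free rank bound that is polynomial in $T$.

Two questions remain. Our hard objectives are not sums of entrywise losses, so the $\ell_1$ completion loss may admit better bounds. We also do not know whether Theorem 3 extends to all rank-$K$ runs.

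## Appendix

### Theorem 1

Write $[M]_k=MP$, where $P$ is the orthogonal projector onto the $k$ chosen right singular vectors. If $A$ and $M$ are diagonal, then
$$\langle A,[M]_k\rangle=\sum_iA_{ii}M_{ii}P_{ii}. \tag{4}$$
Here $0\le P_{ii}\le1$. Moreover, $P_{ii}=1$ if $|M_{ii}|>s_k(M)$, and $P_{ii}=0$ if $|M_{ii}|<s_k(M)$.

*Proof.* We first show that
$$\langle A,[M_c]_k\rangle\le0\qquad\text{for }1\le k\le K. \tag{5}$$
Level $j$ of $M_c$ has one negative group, with entries $-(2-\delta)w_j$, and two positive groups, with entries $(1+\delta)w_j$. When fully kept, the negative group contributes $-\delta(2-\delta)$ to (4), and the positive groups together contribute $2\delta(1+\delta)$. The target block contributes at most $\delta$.

As $J\ge2$, we have $\delta\le1/6$, and so
$$(2-\delta)w_{j+1}>(1+\delta)w_j. \tag{6}$$
The levels contain $r(2^{J+1}-3)\ge r2^J>K$ entries of magnitude greater than $(1+\delta)w_J$. Hence $\theta=s_k(M_c)$ exceeds $(1+\delta)w_J$.

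If $\theta=(2-\delta)w_1$, only the negative group of level 1 contributes, and (5) holds. Otherwise, $\theta<(2-\delta)w_1$. Let $j\in\{0,\dots,J-1\}$ be the number of levels whose positive entries are at least $\theta$. By (6), the negative groups of levels $1,\dots,j+1$ are fully kept. Thus,
$$\langle A,[M_c]_k\rangle\le\delta+2j\delta(1+\delta)-(j+1)\delta(2-\delta)=\delta\big((3j+1)\delta-1\big)<0.$$
This proves (5).

Each $M_c$ has $\|M_c\|_F^2=\delta+J(6+3\delta^2)=6J+2\delta$. Hence $f$ is $G$-Lipschitz, and $f\ge0=f(X_*)$. Also, $\langle M_c,X_*\rangle=\langle A,X_*\rangle=-\sqrt\delta D$. A maximum is at least the average, so $\langle A,X\rangle\ge0$ implies
$$f(X)\ge\frac{G\langle A,X-X_*\rangle}{\|M_1\|_F}\ge f(0)=\frac{GD}{\sqrt{18J^2+2}}\ge\frac{GD}{5J}.$$
At such a point, the zero piece is inactive, and the oracle returns a positive multiple of some $M_c$. By (5) and induction, $\langle A,X_t\rangle\ge0$ for all $t$. ∎

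### Theorem 2

We need a version of the construction that discards few singular values and tolerates perturbations. We use the inequalities $|s_i(M)-s_i(W)|\le\|M-W\|_2$ and $\sum_i(s_i(M)-s_i(W))^2\le\|M-W\|_F^2$ [Mirsky, 1960].

**Lemma 9.** *Let $\min\{K,m-K\}\ge12r$ and $b=\rho/450$. There are diagonal matrices $A,Y,W_1,W_2,W_3$ and a number $\alpha>0$ such that:*

- *(a) $\|A\|_F=\|Y\|_F=1$, $\operatorname{rank}(Y)=r$, and $\langle A,Y\rangle\le-1/\sqrt2$;*
- *(b) $W_1+W_2+W_3=0$, $\langle W_c,Y\rangle=0$, and $\|W_c\|_F\le1-b$;*
- *(c) $\langle A,[W_c+E]_k\rangle\le-\alpha$ whenever $r\le k\le K$, $\|E\|_F\le b$ and $\|E\|_2\le b/\sqrt r$;*
- *(d) $\langle A,[W_c\pm bA]_k\rangle\le0$ for all $1\le k\le K$.*

*Proof.* **Construction.** Let $L$ be the largest integer for which $N=r2^{L-1}$ satisfies $3NL\le K$ and $4N\le m-K$. By assumption, $L\ge2$. Put $H=\lfloor\log_2L\rfloor$, and use $J=L+H\ge3$ levels. Define $w_j=(r2^{j-1})^{-1/2}$ for all integers $j$.

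Each of the three groups of level $j$ now has $n_j=\min\{r2^{j-1},N\}$ positions. Then $n_jw_j^2=\min\{1,2^{L-j}\}$, and
$$\sum_{j=1}^Jn_jw_j^2\le L+1,\qquad\sum_{j=1}^J\frac1{n_jw_j^2}\le3L,\qquad\frac1L\le Nw_J^2\le\frac2L. \tag{7}$$
The target block and the levels use at most $N(7+3H)\le N(4+3L)\le K+4N$ positions. Add *filler* positions to bring the total to $K+4N\le m$. There are at most $K+N$ of them. The nonzero entries are as follows.

- On level $j$, $W_c$ equals $-2w_j$ on group $c$, and $w_j$ on the other two groups.
- On the filler, $W_1$ equals $-2w_{J-1}$, while $W_2$ and $W_3$ equal $w_{J-1}$.
- $A$ equals $1/(n_jw_j)$ on level $j$, and $-3\sqrt L\,w_1$ on the target block.
- $Y$ equals $w_1$ on the target block.

We work with these matrices, and with $\beta=1/(36\sqrt L)$ in place of $b$. At the end, $W_c$ is multiplied by $b/\beta$, and $A$ is divided by its norm.

**Norms.** By (7), the part of $A$ on the levels has norm at most $3\sqrt L$. Its target part has norm exactly $3\sqrt L$. This gives (a), and $\|A\|_F\le3\sqrt{2L}$.

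We have $2\le L\le1/\rho$. By the maximality of $L$,
$$K/N\le\max\{6(L+1),\,8K/(m-K)\}\le8/\rho^2.$$
Since $\|W_c\|_F^2\le6\sum_jn_jw_j^2+8(K+N)w_J^2$, (7) gives
$$L\|W_c\|_F^2\le6L(L+1)+16+16K/N\le144/\rho^2.$$
After scaling, $\|W_c\|_F\le432b/\rho\le1-b$. This gives (b).

**Location of the cutoff.** Let $W=W_c$ and $M=W+E$, where $\|E\|_F\le\beta$ and $\|E\|_2\le\beta/\sqrt r=\beta w_1$. Let $r\le k\le K$. Only $r$ entries of $W$ exceed $w_0$ in magnitude, so
$$s_{k+1}(M)\le w_0+\beta w_1\le2^{1/4}w_0.$$
At least $K+N$ entries of $W$ have magnitude at least $w_{J-1}=\sqrt2w_J$. If $s_k(M)<2^{1/4}w_J$, then at least $N$ singular values would have moved by more than $w_J/5$. This would give $\|E\|_F^2>Nw_J^2/25>\beta^2$, which is false.

Hence, we can choose $\theta\in[s_{k+1}(M),s_k(M)]$ and $j\in\{0,\dots,J-1\}$ with
$$2^{-1/4}w_j\le\theta\le2^{1/4}w_j. \tag{8}$$

**Perturbation of the projector.** This step follows the argument of Wedin [1972], one coordinate at a time. Let $P$ and $Q$ project onto the chosen right and left singular vectors, so that $[M]_k=MP=QM$. For a position $i$, let $e_i$ denote the coordinate vector in either space, and put
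$$a_i=|W_{ii}|,\qquad\varepsilon_i=\max\{\|Ee_i\|,\|E^\top e_i\|\}.$$
Then $\sum_i\varepsilon_i^2\le2\beta^2$.

Suppose that $a_i<\theta$. We have
$$\theta\|Pe_i\|\le\|MPe_i\|=\|QMe_i\|\le a_i\|Qe_i\|+\varepsilon_i.$$
Applying this to $M^\top$ exchanges $P$ and $Q$. Taking the larger of the two norms shows that both are at most $\varepsilon_i/(\theta-a_i)$.

Suppose that $a_i>\theta$. We have
$$a_i\|(I-Q)e_i\|-\varepsilon_i\le\|(I-Q)Me_i\|=\|M(I-P)e_i\|\le\theta\|(I-P)e_i\|.$$
The same exchange gives $\|(I-P)e_i\|\le\varepsilon_i/(a_i-\theta)$.

Since $P_{ii}=\|Pe_i\|^2=1-\|(I-P)e_i\|^2$, and these norms are at most 1, both cases give
$$\big|P_{ii}-\mathbf 1[a_i>\theta]\big|\le\varepsilon_i/|a_i-\theta|. \tag{9}$$

**The inner product.** We have
$$\langle A,[M]_k\rangle=\sum_iA_{ii}W_{ii}P_{ii}+\langle A,EP\rangle,$$
where only positions in the levels contribute to the sum. If such a position has $a_i\ne w_j$, then $|a_i-\theta|\ge a_i/7$ by (8). Replace $P_{ii}$ by $\mathbf 1[a_i>\theta]$ at all these positions. By (9) and the Cauchy–Schwarz inequality, the sum changes by at most
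$$7\sum_{i\text{ in the levels}}A_{ii}\varepsilon_i\le21\sqrt{2L}\,\beta.$$

After the replacement, the negative groups of levels $1,\dots,j+1$ are fully kept, and each contributes $-2$. Positive entries are kept only in levels $1,\dots,j$, and contribute at most $2$ per level. All other terms are nonpositive. As $|\langle A,EP\rangle|\le3\sqrt{2L}\,\beta$, we obtain
$$\langle A,[M]_k\rangle\le-2+24\sqrt{2L}\,\beta\le-1.$$
This proves (c).

Finally, let $E=\pm\beta A/\|A\|_F$. Every nonzero diagonal value of $A$ occurs at least $r$ times, so $\|E\|_2\le\beta/\sqrt r$. Thus (c) gives (d) for $k\ge r$. For $k<r$, note that $M$ is diagonal, and that the negative group of level 1 holds its $r$ strictly largest magnitudes. There $M_{ii}<0<A_{ii}$, so (4) gives (d). ∎

*Proof of Theorem 2.* First, let $\min\{K,m-K\}\ge12r$. With the matrices of Lemma 9, set $X_*=DY$ and
$$f(X)=G\Big(b\,|\langle A,X-X_*\rangle|+\max_c\langle W_c,X\rangle\Big).$$
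This is a maximum of six affine pieces, with gradients $G(W_c\pm bA)$. By (b), it is $G$-Lipschitz and $f\ge0=f(X_*)$. By (d), every rank-$K$ run has $\langle A,X_t\rangle\ge0$. By (a), $f(X_t)\ge GbD/\sqrt2\ge\rho GD/640$.

In the remaining case, we use a block version of the example in [Grubb and Bagnell, 2011]. Let $r'=\min\{r,m-K\}$. Take disjoint sets $S$ and $S'$ of $K$ and $r'$ diagonal positions. Let $X_*$ equal $D/\sqrt{r'}$ on $S'$ and zero elsewhere, and set
$$f(X)=\frac G{\sqrt{5K}}\Big(2\Big|\sum_{i\in S}X_{ii}\Big|+\Big|\sum_{i\in S'}(X-X_*)_{ii}\Big|\Big).$$
The gradient of each affine piece has norm at most $G$, and its truncations of rank at most $K$ vanish on $S'$. Thus $f(X_t)\ge GD\sqrt{r'/(5K)}$. As $r'\ge\min\{K,m-K\}/12\ge\rho^2K/12$, this is at least $\rho GD/8$. ∎

### Theorem 3

*Proof.* Apply Lemma 9 with $r=1$, where now $\rho=1/\log_2(2K)$. Set $D=bG/(2\mu)$, $X_*=DY$, and
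$$f(X)=\frac\mu2\|X-X_*\|_F^2+G\max_c\langle W_c,X\rangle.$$
By (b), $f(X_*)=0$ and $f(X)\ge\frac\mu2\|X-X_*\|_F^2$. On $\mathcal B$, the pieces have gradients $G(W_c+E)$ with $\|E\|_F\le b$. These have norm at most $G$, and (c) applies for all $1\le k\le K$.

A run in $\mathcal B$ therefore has $\langle A,X_t\rangle\ge0$. By (a), $\|X_t-X_*\|_F\ge D/\sqrt2$, and so $f(X_t)\ge\mu D^2/4=\epsilon_K$.

For the second claim, suppose that $f(X_t)<\epsilon_K$ for all large $t$. These iterates lie in $\mathcal B$, so $\langle A,X_t\rangle$ eventually increases by at least $\alpha G\eta_t$ at every step. It then tends to infinity, which is impossible in $\mathcal B$. ∎

### Proposition 4

*Proof.* Use (3) with one target position, and one level whose three groups have size $K$. Let $w=1/\sqrt K$ be the scale of this level. Let $X_*$ equal $D$ on the target, and let $A$ equal $-1/2$ on the target and $w/3$ on the level. The level entries of $M_c$ are then $-5w/3$ and $4w/3$.

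In (4) with $k=K$, the positive entries have $P_{ii}=0$. The weights $P_{ii}$ on the target and the negative group sum to $K$. If the target has weight zero, the inner product is $-5/9$. Otherwise $1/2\ge5w/3$, so $K\ge12$, and the inner product is at most $\frac14-\frac59\cdot\frac{11}{12}<0$.

As in Theorem 1, $f(X_t)\ge f(0)=GD/(2\|M_1\|_F)$. Finally, $\|M_1\|_F^2=\frac14+\frac{57}9<9$. ∎

### Theorem 5

By rescaling, we assume that $G=D=1$. The function $q$ is nondecreasing, takes values in $[1/U,1]$, and equals 1 on $[1/\sqrt r,\infty)$. It also satisfies
$$|q(s)-q(y)|\le|\ln(s/y)|/U\qquad(s,y>0). \tag{10}$$
The map $y\mapsto x=yq(y)$ is an increasing bijection of $[0,\infty)$. Define an even function $\psi$ by $\psi(0)=0$ and
$$\psi'(yq(y))=y/q(y),$$
and let $\Psi(Z)=\sum_j\psi(s_j(Z))$.

We use the following result of Lewis [1995]. If $\phi$ is even, convex and differentiable, then $Z\mapsto\sum_j\phi(s_j(Z))$ is convex and differentiable. Its gradient is obtained by applying $\phi'$ to the singular values in an SVD of $Z$.

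**Lemma 10.** *$\Psi$ is nonnegative, convex and $U^2$-smooth, and $\Psi(-X_*)\le1$. Moreover, if $g=\sum_is_iu_iv_i^\top$ is an SVD and $h=\sum_ip(s_i)s_iu_iv_i^\top$, then for every $Z$,*
$$|\langle h,\nabla\Psi(Z)\rangle-\langle g,Z\rangle|\le\frac3{2U}\big(\|g\|_F^2+2\Psi(Z)\big). \tag{11}$$

*Proof.* For $s>y>0$, (10) gives $q(s)/q(y)\le1+\ln(s/y)\le s/y$. Hence $y/q(y)$ is nondecreasing, and $\psi$ and $\Psi$ are convex and nonnegative.

The ratio $\psi'(x)/x=q(y)^{-2}$ is nonincreasing and at most $U^2$. It follows that
$$y^2=x\psi'(x)\le2\psi(x), \tag{12}$$
and that $\psi'(x')-\psi'(x)\le U^2(x'-x)$ for $x'>x$. So $U^2x^2/2-\psi(x)$ is convex, and Lewis's result shows that $\Psi$ is $U^2$-smooth.

Next, $\psi'(x)\le\max\{x,1/\sqrt r\}$ gives $\psi(x)\le(x^2+1/r)/2$. Summing over the at most $r$ nonzero singular values gives $\Psi(-X_*)\le1$.

For (11), take $s,y>0$, and put $x=yq(y)$ and $\ell=|\ln(s/y)|$. Then
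$$|sp(s)\psi'(x)-sx|=sy\,\frac{|p(s)-q(y)^2|}{q(y)}.$$
If $s\ge1/\sqrt K$, the fraction is at most $\ell(2+\ell)/U$, by (10) and $q\ge1/U$. Otherwise, it equals $q(y)\le q(s)+\ell/U=(1+\ell)/U$. In both cases it is at most $(1+\ell)^2/U$.

Now $sy\le e^{-\ell}(s^2+y^2)$ and $(1+\ell)^2e^{-\ell}\le4/e<3/2$. Together with (12), this gives
$$|sp(s)\psi'(x)-sx|\le\frac3{2U}\big(s^2+2\psi(x)\big). \tag{13}$$
This also holds if $s=0$ or $x=0$.

Let $Z=\sum_jx_j\tilde u_j\tilde v_j^\top$ be an SVD, and set $\omega_{ij}=|u_i^\top\tilde u_j|\,|v_i^\top\tilde v_j|$. The left side of (11) is at most
$$\sum_{i,j}\omega_{ij}\,|s_ip(s_i)\psi'(x_j)-s_ix_j|.$$
By the Cauchy–Schwarz and Bessel inequalities, every row and column of $(\omega_{ij})$ sums to at most 1. Hence (13) implies (11). ∎

*Proof of Theorem 5.* Put $Z_t=X_t-X_*$, $\Psi_t=\Psi(Z_t)$, $\kappa=3\eta/U$, and
$$\Delta_t=f(X_{t-1})-f(X_*)\le\langle g_t,Z_{t-1}\rangle.$$
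Note that $9/(2U)\le13/\log_2(2K/r)$.

**Tapered version.** Here $\eta=1/\sqrt T$. Convexity at the new point $Z_t$, followed by (11), gives
$$\Psi_t\le\Psi_{t-1}-\eta\langle h_t,\nabla\Psi(Z_t)\rangle\le\Psi_{t-1}-\eta\langle g_t,Z_t\rangle+\kappa/2+\kappa\Psi_t.$$
Since $\langle g_t,h_t\rangle\le1$, we have $\langle g_t,Z_t\rangle\ge\Delta_t-\eta$.

Suppose that $\Delta_t>2\eta+9/(2U)$ for all $t\le T$. As $\Delta_1\le1$, this forces $U>9/2$, and so $\kappa<1$. Moreover,
$$(1-\kappa)\Psi_t<\Psi_{t-1}-\kappa-1/T.$$
If $\Psi_{t-1}\le1$, it follows that $\Psi_t<\Psi_{t-1}-1/T$. Starting from $\Psi_0\le1$, we reach $\Psi_T<0$, a contradiction.

**Randomized version.** Here $\eta=1/(U\sqrt T)$. The conditional mean of $h_t$ is the tapered direction, and $\|h_t\|_F\le1$. Smoothness at $Z_{t-1}$ and (11) give
$$\mathbb E\Psi_t\le(1+\kappa)\mathbb E\Psi_{t-1}-\eta\,\mathbb E\Delta_t+\kappa/2+1/(2T).$$
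Suppose that $\mathbb E\Delta_t>2U/\sqrt T+9/(2U)$ for all $t\le T$. Then $\mathbb E\Psi_{t-1}\le1$ implies $\mathbb E\Psi_t<\mathbb E\Psi_{t-1}-1/T$, and we reach the same contradiction. Finally, $\mathbb E\min_t\Delta_t\le\min_t\mathbb E\Delta_t$. ∎

### Proposition 6

*Proof.* Keep the normalization and notation above, and let $\gamma=\sqrt{1-K/m}$. Since $\|g_t-[g_t]_K\|_F\le\gamma$,
$$\|Z_t\|_F^2\le\|Z_{t-1}\|_F^2-2\eta\Delta_t+2\eta\gamma\|Z_{t-1}\|_F+\eta^2.$$
If $\Delta_t>\eta+\gamma$ for all $t\le T$, then $\|Z_t\|_F^2$ starts at no more than 1 and falls by more than $1/T$ at each step. This is impossible. ∎

### Theorem 8

*Proof.* Let $X_*$ be the minimizer. We construct $Y_0=0,Y_1,\dots$ such that
$$f(Y_i)-f(X_*)\le\frac{4^{-i}G^2}{2\mu},\qquad\operatorname{rank}(X_*-Y_i)\le r_{i+1}. \tag{14}$$
For $i=0$, this holds with $r_1=r$, by strong convexity.

Given $Y_{i-1}$, strong convexity gives $\|X_*-Y_{i-1}\|_F\le D_i=2^{1-i}G/\mu$. Apply Theorem 5 to $f(Y_{i-1}+\cdot)$, with rank bound $r_i$, distance bound $D_i$, and
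$$T_i=4^{i+4},\qquad K_i=r_i\,2^{104\cdot2^i}.$$
The best iterate $Y_i$ has error at most $GD_i2^{-i-2}$. Thus (14) holds with $r_{i+1}=2T_iK_i$.

Since $\log_2(r_{i+1}/r_i)\le110\cdot2^i$, we have $K_i\le r\,2^{220\cdot2^i}$. Run all stages $i\ge1$ with $220\cdot2^i\le\log_2(K/r)$, and let $I\ge0$ be their number. Every stage has $K_i\le K$, and $2^I=\Theta(\log(2K/r))$. The error bound follows from (14), and the total number of iterations is $O(4^I)$. ∎
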